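# A short proof of convergence for Kiwiel's quasidifferentiable method of feasible directions

Claude

*Autonomous unpublished manuscript*

Kiwiel's method of feasible directions treats inequality constrained problems whose objective and constraint are continuously differentiable compositions of finite maxima of continuously differentiable functions. We give a short, self-contained proof of his theorem that, for any fixed positive anticipation tolerance, every accumulation point of the iterates is inf-stationary. The algorithm and the hypotheses are unchanged. A passage to the limit in the direction finding subproblem replaces the neighborhood estimates and the uniform Taylor expansion of the original proof. The argument also covers finite maxima of such compositions.

AMS subject classification. Primary: 65K05. Secondary: 90C26, 90C30.

KEY WORDS: Quasidifferentiable functions, Feasible directions, Armijo rule, Directional stationarity.

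## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1.1}$$

with

$$f(x)=\tilde f(x,h(x)),\qquad g(x)=\tilde g(x,h(x)),\qquad h_i(x)=\max_{j\in J_i}h_{ji}(x),\quad i\in I. \tag{1.2}$$

Here $I=\{1,\dots,M\}$, $h=(h_1,\dots,h_M)$, and each $J_i$ is finite and nonempty. The functions $\tilde f,\tilde g:R^N\times R^M\to R$ and $h_{ji}:R^N\to R$ are of class $C^1$. Neither convexity nor monotonicity is assumed.

Demyanov, Gamidov and Sivelina [2] minimized such compositions by exact searches along several directions at once. Kiwiel gave implementable methods, first without constraints [5] and then for (1.1) in [6]. The main result of [6], Theorem 3.3 there, says that all accumulation points of the method are inf-stationary. Other algorithms for related classes of functions are analyzed in [1], [3], [7], [8]. The only earlier proof of Kiwiel's theorem known to us is the one in [6].

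That proof first bounds directional derivatives uniformly in a neighborhood of a nonstationary point. For this it uses a multiplier representation of the directions and continuity estimates from the proof of Lemma 2 in [5]. It then finds an acceptable stepsize by means of a Taylor expansion, uniform over a sequence of directions, and a perturbed quadratic inequality.

Two changes make these steps unnecessary. First, we write the model in terms of the positive and negative parts of its coefficients. With its index sets held fixed, the model is then jointly continuous, even where a coefficient changes sign. Second, we extract a convergent sequence of directions before making any comparison. Derivatives are then needed only at the accumulation point, and the line search is analyzed along a single direction.

The division into a statement about directions and one about stepsizes comes from [6], as does the monotonicity argument at the end of the proof. The device of fixing an index active at the limit point and passing to the limit in its subproblem is borrowed from Pang, Razaviyayn and Alvarado [8]; see also [1]. Their subproblems majorize the objective and need no line search, whereas ours are only local models. Choosing a step at the limit point and transferring it to nearby iterates is a standard idea, used in [6] and recently in [4, Theorem 4.1]. Our contribution is to combine these ideas into a short proof. No result of the cited papers is used.

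Section 2 recalls the method and Section 3 contains the proof. Section 4 treats maxima of compositions, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For a real number $\alpha$, let $\alpha_+=\max\{\alpha,0\}$ and $\alpha_-=\min\{\alpha,0\}$, so that $\alpha=\alpha_++\alpha_-$.

## 2. Description of the method

The method measures progress by the continuous function

$$H(y,x)=\max\{f(y)-f(x),\,g(y)\},$$

which satisfies $H(x,x)=g(x)_+$. Let

$$H'(x;d)=\lim_{t\downarrow0}\,[H(x+td,x)-H(x,x)]/t .$$

A point $x$, feasible or not, is *inf-stationary* for (1.1) if $H'(x;d)\ge0$ for all $d\in R^N$.

Let $p$ range over $\{f,g\}$, and put $c^f(x)=-g(x)_+$ and $c^g(x)=g(x)-g(x)_+$. Then

$$H(y,x)-H(x,x)=\max_p\,[c^p(x)+p(y)-p(x)],\qquad \max_p c^p(x)=0. \tag{2.1}$$

Define

$$a_i^p(x)=\frac{\partial\tilde p}{\partial y_i}(x,h(x)),\qquad b^p(x)=\nabla_x\tilde p(x,h(x)),$$

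$$P(x)=\{p:c^p(x)=0\},\qquad J_i(x,\delta)=\{j\in J_i:h_{ji}(x)\ge h_i(x)-\delta\}.$$

The functions $a_i^p$, $b^p$ and $c^p$ are continuous. Only the active entries contribute to the directional derivative of a finite maximum, so

$$h_i'(x;d)=\max_{j\in J_i(x,0)}\langle\nabla h_{ji}(x),d\rangle .$$

The same rule applied to (2.1), together with the chain rule, gives

$$H'(x;d)=\max_{p\in P(x)}\Big\{\langle b^p(x),d\rangle+\sum_{i\in I}a_i^p(x)\,h_i'(x;d)\Big\}. \tag{2.2}$$

Fix an anticipation tolerance $\delta>0$. Let $B(x,\delta)=B^f(x,\delta)\times B^g(x,\delta)$, where

$$B^p(x,\delta)=\Big\{\sum_{i\in I}a_i^p(x)_-\nabla h_{j(i)i}(x)\ :\ j(i)\in J_i(x,\delta)\text{ for each }i\Big\}. \tag{2.3}$$

The subset $B(x,0)$ is defined in the same way. Each $w=(w^f,w^g)\in B(x,\delta)$ determines a convex model

$$\hat H(d;x,w)=\max_p\Big\{c^p(x)+\langle b^p(x)+w^p,d\rangle+\sum_{i\in I}a_i^p(x)_+\max_{j\in J_i(x,\delta)}\big[h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle\big]\Big\}, \tag{2.4}$$

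with $\hat H(0;x,w)=0$. The corresponding search direction $d(x,w)$ is the unique solution of

$$\text{minimize }\ \hat H(d;x,w)+\tfrac12|d|^2\quad\text{over } d\in R^N. \tag{2.5}$$

Formulas (2.3) and (2.4) are those of [6], where the sums are instead restricted according to the sign of $a_i^p(x)$. The quadratic program solved in [6] is the epigraph form of (2.5), up to an additive constant.

The directions are bounded when $x$ is bounded. To see this, keep in (2.4) just one $p\in P(x)$ and one $j\in J_i(x,0)$ for each $i$. This gives $\hat H(d;x,w)\ge-\Lambda|d|$, where by continuity a single constant $\Lambda$ serves for all $x$ in a given bounded set and all $w\in B(x,\delta)$. The optimal value of (2.5) is at most $0$, so

$$|d(x,w)|\le2\Lambda. \tag{2.6}$$

The following is Algorithm 2.1 of [6].

**ALGORITHM 2.1.**

*Step 0 (Initialization).* Choose $x^1\in R^N$, $\varepsilon_f\ge0$, $\delta>0$ and $m>0$. Put $k=1$.

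*Step 1 (Directions).* Compute the finite set $D^k=\{d(x^k,w):w\in B(x^k,\delta)\}$.

*Step 2 (Stopping test).* Stop if $|d(x^k,w)|\le\varepsilon_f$ for every $w\in B(x^k,0)$. Otherwise put $u^k=-\max\{|d|^2:d\in D^k\}$.

*Step 3 (Line search).* Let $t^k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\min_{d\in D^k}H(x^k+td,x^k)-H(x^k,x^k)\le m\,t^2u^k. \tag{2.7}$$

Put $x^{k+1}=x^k+t^kd^k$, where $d^k$ attains the minimum for $t=t^k$.

*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

Step 3 is well defined. When it is reached, $d=d(x^k,w)\ne0$ for some $w\in B(x^k,0)$, and for this $w$ we have $\langle w^p,d\rangle\ge\sum_i a_i^p(x^k)_-h_i'(x^k;d)$. Keeping in (2.4) only $p\in P(x^k)$ and $j\in J_i(x^k,0)$, and comparing with (2.2), we get

$$H'(x^k;d)\le\hat H(d;x^k,w)\le-\tfrac12|d|^2<0.$$

Hence (2.7) holds for all small $t>0$.

## 3. Convergence

Throughout this section the data are as in (1.2) and $\delta>0$ is fixed. The first lemma shows that, near a point which is not inf-stationary, some of the search directions converge to a descent direction at that point.

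**LEMMA 3.1.** *Let $\{x^k\}_{k\in K}$ be any sequence converging to a point $\bar x$ that is not inf-stationary. Then, after passing to an infinite subset of $K$, there are $w^k\in B(x^k,\delta)$ such that $v^k=d(x^k,w^k)$ converges to a vector $v$ with $H'(\bar x;v)<0$.*

Proof. Take $e$ with $H'(\bar x;e)<0$. For each $i$ choose $j(i)\in J_i(\bar x,0)$ with $\langle\nabla h_{j(i)i}(\bar x),e\rangle=h_i'(\bar x;e)$. Define $w(x)=(w^f(x),w^g(x))$ by

$$w^p(x)=\sum_{i\in I}a_i^p(x)_-\nabla h_{j(i)i}(x).$$

Since $\delta>0$, we have $J_i(\bar x,0)\subset J_i(x^k,\delta)$ for large $k\in K$, and hence $w^k=w(x^k)\in B(x^k,\delta)$. By (2.6) and the finiteness of the $J_i$, we may pass to a subsequence along which $v^k\to v$ and each $J_i(x^k,\delta)$ is a fixed set $A_i\supset J_i(\bar x,0)$.

Let $\phi(x,d)$ be the right side of (2.4) with $w=w(x)$ and with $A_i$ in place of $J_i(x,\delta)$. This function is jointly continuous, and $v^k$ minimizes $\phi(x^k,\cdot)+\frac12|\cdot|^2$. Compare $v^k$ with $te$, let $k\to\infty$, and drop the term $\frac12|v|^2$ to obtain

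$$\phi(\bar x,v)\le\phi(\bar x,te)+\tfrac12t^2|e|^2\qquad\text{for all }t>0. \tag{3.1}$$

Every maximum in the formula for $\phi(\bar x,d)$ equals $0$ at $d=0$. Delete the entries that are negative there, namely those with $p\notin P(\bar x)$ or $j\notin J_i(\bar x,0)$. What remains is

$$\psi(d)=\max_{p\in P(\bar x)}\Big\{\langle b^p(\bar x),d\rangle+\sum_{i\in I}\big[a_i^p(\bar x)_+h_i'(\bar x;d)+a_i^p(\bar x)_-\langle\nabla h_{j(i)i}(\bar x),d\rangle\big]\Big\}.$$

The deletion cannot increase the value, and by continuity it has no effect for $d$ near $0$. Thus $\psi(d)\le\phi(\bar x,d)$, with equality for small $|d|$.

Moreover $\langle\nabla h_{j(i)i}(\bar x),d\rangle\le h_i'(\bar x;d)$, with equality for $d=te$, $t>0$. Since $a_i^p(\bar x)_-\le0$, (2.2) gives $H'(\bar x;d)\le\psi(d)$, again with equality for $d=te$. Therefore, by (3.1), for small $t>0$,

$$H'(\bar x;v)\le\phi(\bar x,v)\le\phi(\bar x,te)+\tfrac12t^2|e|^2=tH'(\bar x;e)+\tfrac12t^2|e|^2<0.\qquad\blacksquare$$

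The case of finite termination is an immediate by-product, although the theorem does not need it.

**LEMMA 3.2.** *If $\varepsilon_f=0$ and Algorithm 2.1 stops at a point $\bar x$, then $\bar x$ is inf-stationary.*

Proof. Otherwise apply the preceding proof to the constant sequence $\bar x$. It gives $w(\bar x)\in B(\bar x,0)$ and $d(\bar x,w(\bar x))=v\ne0$, so Step 2 does not stop. $\blacksquare$

We can now prove Kiwiel's theorem.

**THEOREM 3.3.** *Let $f$ and $g$ be as in (1.2), and let Algorithm 2.1, with any $\delta>0$ and $m>0$, generate an infinite sequence $\{x^k\}$. Then each accumulation point of $\{x^k\}$ is inf-stationary for (1.1).*

Proof. Suppose that an accumulation point $\bar x$ is not inf-stationary. Lemma 3.1 provides an infinite set $K$ and directions $v^k\in D^k$ such that $x^k\to\bar x$ and $v^k\to v$ along $K$, with $H'(\bar x;v)<0$. In particular $v\neq0$. By (2.6), there is a constant $C$ with $u^k\ge-C$ for $k\in K$.

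Since $H'(\bar x;v)<0$, we can fix $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$H(\bar x+tv,\bar x)-H(\bar x,\bar x)<-mCt^2 .$$

By continuity, this inequality holds with $(x^k,v^k)$ in place of $(\bar x,v)$ for large $k\in K$. For those $k$ the step $t$ satisfies (2.7), so $t^k\ge t$ and

$$(t^k)^2|u^k|\ge t^2|v^k|^2\to t^2|v|^2>0\qquad\text{along }K. \tag{3.2}$$

On the other hand, Step 3 gives, for every $k$,

$$\max\{f(x^{k+1})-f(x^k),\,g(x^{k+1})\}\le g(x^k)_+-m(t^k)^2|u^k| .$$

If no iterate is feasible, put $q=g$. If some iterate is feasible, this inequality shows that all later ones are feasible too, and we put $q=f$. In both cases

$$q(x^{k+1})\le q(x^k)-m(t^k)^2|u^k|\qquad\text{for all large }k .$$

The sequence $q(x^k)$ is thus eventually nonincreasing, and it has a subsequence tending to $q(\bar x)$. It therefore converges, so $(t^k)^2|u^k|\to0$. This contradicts (3.2). $\blacksquare$

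**REMARK 3.4.** As in [6], the theorem needs no boundedness of the iterates, Lipschitz continuity of gradients or constraint qualification. It does not assert that accumulation points exist or are feasible. The hypothesis $\delta>0$ was used only for the inclusion $J_i(\bar x,0)\subset J_i(x^k,\delta)$. The example ending Section 2 of [6] shows that this hypothesis cannot be dropped.

## 4. Extensions

Section 4 of [6] describes, without a convergence proof, a version of the method for

$$f(x)=\max_{l\in L^f}p_l(x),\qquad g(x)=\max_{l\in L^g}p_l(x),\qquad p_l(x)=\tilde p_l(x,h(x)). \tag{4.1}$$

Here $L^f$ and $L^g$ are disjoint, finite and nonempty, each $\tilde p_l$ is of class $C^1$, and $h$ is as before. Define $a_i^l$, $b^l$ and $B^l$ from $\tilde p_l$ as in Section 2, and put

$$c^l(x)=p_l(x)-f(x)-g(x)_+\quad(l\in L^f),\qquad c^l(x)=p_l(x)-g(x)_+\quad(l\in L^g),$$

$$L(x,\delta)=\{l\in L^f:p_l(x)\ge f(x)-\delta\}\cup\{l\in L^g:p_l(x)\ge g(x)-\delta\}.$$

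The extended method is Algorithm 2.1 with the outer maximum in (2.4) taken over $l\in L(x,\delta)$. The sets $B(x,\delta)$ and $B(x,0)$ become the products, over these $l$, of $B^l(x,\delta)$ and $B^l(x,0)$, respectively.

**THEOREM 4.1.** *Let $f$ and $g$ be as in (4.1), and let $\delta>0$ and $m>0$. If the extended method generates an infinite sequence, then each of its accumulation points is inf-stationary for (1.1).*

Proof. Identity (2.1) holds with the maximum taken over $l\in L^f\cup L^g$. Hence (2.2) holds with $P(x)=\{l:c^l(x)=0\}$. Since $P(x)\subset L(x,0)$, we still have $\hat H(0;x,w)=0$ and the bound (2.6).

In the proof of Lemma 3.1, $\delta>0$ now also gives $P(\bar x)\subset L(x^k,\delta)$ for large $k\in K$. Choose the subsequence so that $L(x^k,\delta)$ is constant as well, and take the outer maximum in $\phi$ over this set. The rest of that proof, and the proof of Theorem 3.3, apply without change. $\blacksquare$

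## 5. Conclusions

Kiwiel's theorem rests on two facts about an accumulation point that is not inf-stationary. Some of the computed directions converge to a descent direction at that point, and a single stepsize then passes the line search test infinitely often. Both follow from continuity once a subsequence has been chosen, so neither uniform expansions nor the estimates of [5] are required.
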